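# MEAN ERROR OF KERNEL REGRESSION ESTIMATES WHEN THE DESIGN LIES ON A SURFACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Q_n$ be the kernel estimate of $Q(x)=E(Y|X=x)$, where $Y$ is bounded. When $X$ has a density on $R^r$, Zhao showed that every integrable kernel which is bounded away from zero near the origin gives an $L_1$ consistent estimate. We ask when this remains true for all bounded kernels of that kind if $X$ lies on a compact connected real-analytic surface of dimension $k<r$. The surface density is assumed bounded away from zero and infinity, and $h\to0$, $nh^k\to\infty$. We prove that such surfaces exist if and only if $2k>r$ or $(k,r)$ is $(1,2)$ or $(2,4)$. The two exceptional pairs are singled out by a strengthening of Hopf's theorem on commutative division algebras. Under two conditions on the tangent planes, an error of fixed size has probability at most $\exp\{-cnh^k\log(1/h)\}$. On no surface can this order be improved for all bounded kernels.

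## 1. INTRODUCTION

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ in $R^r\times R$, and let $F$ be the distribution of $X$. The estimate of $Q(x)=E(Y|X=x)$ due to Nadaraya (1964) and Watson (1964) is

$$Q_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,\qquad W_{ni}(x)=K\Big(\frac{X_i-x}{h}\Big)\Big/\sum_{j=1}^nK\Big(\frac{X_j-x}{h}\Big),\tag{1}$$

where $h=h_n>0$, and $W_{ni}=1/n$ if the denominator vanishes. Its mean error given the sample is

$$D(Q_n)=\int|Q_n(x)-Q(x)|\,F(dx).$$

By a *kernel* we mean a finite-valued Borel probability density $K$ on $R^r$ such that $K(u)\ge\alpha I(\|u\|\le\rho_0)$ for some $\alpha,\rho_0>0$.

For bounded $Y$, Devroye and Wagner (1980) proved that $D(Q_n)\to0$ a.s. when $F$ has a density, $K$ is bounded with an integrable radial majorant, and $h$ is suitably chosen. Their result was extended in two directions. Zhao (1985) kept the density and allowed every kernel. He showed that $h\to0$ and $nh^r\to\infty$ imply

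$$P\{D(Q_n)\ge\varepsilon\}\le e^{-cn}.\tag{2}$$

Devroye and Krzyżak (1989) proved (2) for every $F$, but only for *regular* kernels, which must satisfy $\int\sup_{\|v-u\|\le\rho_0}K(v)\,du<\infty$. Later work on singular designs, such as Bickel and Li (2007), Bae and Polonik (2026), and Schafgans and Zinde-Walsh (2026), concerns rates and limit laws for conventional kernels.

It seems not to have been asked whether the two extensions can be combined. Which singular designs, if any, share with densities the property that the shape of the kernel is irrelevant? We study this question for designs on surfaces. We mostly take $K$ bounded, because a pole of $K$ whose order exceeds the dimension of the data already causes overfitting; see Barzilai, Kornowski and Shamir (2025).

Let $1\le k<r$ and $m=r-k$. A *$k$-surface* is a compact connected $k$-dimensional real-analytic submanifold $M$ of $R^r$, whose boundary is empty or real-analytic. Let $\sigma$ be its surface measure. We work under the following conditions:

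(i) $Y$ is bounded.

(ii) $F=f\sigma$ on a $k$-surface $M$, with $0<\inf f\le\sup f<\infty$.

(iii) $K$ is a kernel.

(iv) $h\to0$ and $nh^k\to\infty$.

We call $M$ *admissible* if $D(Q_n)\to0$ in probability whenever (i)–(iv) hold and $K$ is bounded.

Let $\Pi_x$ be the orthogonal projection onto the tangent space of $M$ at $x$, and put

$$J(x,y)=\det(\Pi_x+\Pi_y)^{1/2},\qquad V_x(t)=\sigma\{y\in M:J(x,y)\le t\}.$$

Thus $J(x,y)>0$ exactly when the two tangent spaces span $R^r$. We use two conditions on $M$:

(C) For $\sigma$-almost every $x$, $V_x(t)=O(t^{k/m})$ as $t\to0$.

(C′) For every $y\in M$ there is an $x\in M$ with $J(x,y)>0$.

Write $\lambda$ for Lebesgue measure, and $\|g\|_*=\int_0^\infty\lambda\{g>s\}^{k/r}ds$ for $g\ge0$. A probability density has $\|g\|_*<\infty$ if it is bounded, or if it lies in $L_q$ for some $q>r/k$.

**Theorem 1.** *Assume (i)–(iv) and (C).*

*(a) If $\|K\|_*<\infty$, then $ED(Q_n)\to0$. In particular, $M$ is admissible.*

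*(b) If $K$ is bounded, then for each $\varepsilon>0$ there is a $c>0$ such that $P\{D(Q_n)\ge\varepsilon\}\le\exp(-cnh^k)$ for all large $n$.*

*(c) If $K$ is bounded and (C′) also holds, the bound in (b) can be replaced by $\exp\{-cnh^k\log(1/h)\}$.*

Under Zhao's condition $nh^r\to\infty$ we have $nh^k\ge n^{m/r}$ for large $n$, so (b) gives almost sure convergence. Our main result is the next one.

**Theorem 2.** *Let $1\le k<r$.*

*(a) $R^r$ contains an admissible $k$-surface if and only if*

$$2k>r\qquad\text{or}\qquad(k,r)\in\{(1,2),(2,4)\}.\tag{3}$$

*In each of these cases some $k$-surface satisfies both (C) and (C′).*

*(b) Let $2k>r$ and let $M$ be any $k$-surface. For almost every polynomial map $\phi:R^r\to R^r$ of degree at most two that is close enough to the identity, $\phi(M)$ satisfies (C), and so is admissible.*

*(c) Let $2k\le r$. Then $M$ is admissible if and only if (C) holds. If (C) fails, then for every $F$ as in (ii) and every $h_n$ as in (iv) there are a kernel $K$ and a Borel set $T$ such that, with $Y=I_T(X)$, $D(Q_n)$ does not tend to zero in probability. The kernel can be taken positive, even, continuous and vanishing at infinity.*

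For example, a plane curve is admissible exactly when it is not a line segment, and no curve in $R^3$ is admissible. In $R^4=\mathbb C^2$ the piece of parabola $\{(z,z^2):|z|\le1\}$ is admissible, but no 2-surface without boundary is. These facts are established in the course of the proofs. We do not claim that (C) is necessary when $2k>r$.

**Theorem 3.** *Assume (ii) and (iv), and let $\omega_n\to\infty$. There are a Borel set $T$, an $\varepsilon>0$, and a positive, even, continuous kernel vanishing at infinity, such that with $Y=I_T(X)$,*

$$P\{D(Q_n)>\varepsilon\}>\exp\{-\omega_nnh^k\log(1/h)\}\quad\text{for infinitely many }n.$$

Thus the order in Theorem 1(c) is best possible. Taking $\omega_n=h^{-k/2}$ shows that (2) fails for some bounded kernel on every surface, even on those where all bounded kernels are consistent. The kernels in Theorems 2(c) and 3 may depend on $F$ and on the sequence $h_n$.

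Section 2 contains five lemmas, and the theorems are proved in Section 3.

## 2. SOME LEMMAS

Below, $c,C,\beta_1,\beta_2$ and similar symbols are positive constants that do not depend on $n$. We write $a\asymp b$ if $cb\le a\le Cb$. The norm is Euclidean, $S_{x,\rho}$ is the closed ball, and $F_n$ is the empirical measure of $X_1,\dots,X_n$. By (ii),

$$F(S_{x,\rho})\ge\beta_1\rho^k\quad(x\in M,\ \rho\le1),\qquad F(S_{x,\rho})\le\beta_2\rho^k\quad(x\in R^r,\ \rho>0).\tag{4}$$

Define $\Phi:M\times M\to R^r$ by $\Phi(x,y)=y-x$. Its Jacobian, in the sense of the coarea formula, is $J$. Since $J^2$ is analytic, either $J\equiv0$ or $J>0$ almost everywhere. If $2k<r$, then $J\equiv0$ and (C) fails.

For a matrix $W$ put $[W]=\det(WW^T)^{1/2}$. Let the columns of $U_x$ and $N_x$ be orthonormal bases of the tangent and normal spaces at $x$. Then $J(x,y)=[(U_x,U_y)]$. Subtracting $U_xU_x^TU_y$ from the second block makes this matrix block diagonal in the basis $(U_x,N_x)$. Hence

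$$J(x,y)\asymp[N_x^TU_y].\tag{5}$$

This remains true for other bases whose singular values are bounded away from $0$ and $\infty$.

**Lemma 1.** *(a) If $2k\ge r$, there is an $N_0$ such that $\Phi^{-1}(u)$ has $(2k-r)$-dimensional Hausdorff measure at most $N_0$ for almost all $u$. For every Borel $g\ge0$,*

$$\iint g(y-x)J(x,y)\,F(dx)F(dy)\le C\int g\,d\lambda.\tag{6}$$

*(b) For every $x\in M$ the limit $V^*(x)=\lim_{t\to0}t^{-k/m}V_x(t)$ exists in $[0,\infty]$.*

*(c) Under (C′), $\sup_yV_y(t)\le Ct^\gamma$ for some $\gamma>0$ and all $t>0$.*

Proof. We use three known facts.

- In a globally subanalytic family of sets, the number of connected components is bounded (van den Dries and Miller (1996)).
- The $k$-volume of the members of such a family, of dimension at most $k$, is a polynomial in globally subanalytic functions of the parameter and their logarithms (Comte, Lion and Rolin (2000)).
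- If $|g^{(j)}|\ge c$ on an interval and $j\ge1$, then $\{|g|\le s\}$ has length at most $C_j(s/c)^{1/j}$ (Carbery, Christ and Wright (1999)).

(a) For almost all $u$ the subanalytic set $\Phi^{-1}(u)$ has dimension at most $d=2k-r$. It then meets almost every affine plane of codimension $d$ in a finite set, whose cardinality is bounded by the first fact. Crofton's formula gives $N_0$, and the coarea formula gives (6).

(b) By the second fact, $t^{-k/m}V_x(t)$ is definable in the o-minimal structure $R_{\rm an,exp}$. It is therefore monotone near $0$.

(c) Fix $(x_0,y_0)$. The analytic function $J^2(\cdot,y_0)$ is not identically zero, so it has finite order at $x_0$. In suitable coordinates for $x$, we get $|\partial_1^jJ^2|\ge c$ near $(x_0,y_0)$ for some $j\ge0$. Apply the third fact and Fubini's theorem, and use the compactness of $M\times M$. ∎

For $L>0$ put

$$G_L=\{x\in M:\ F\{y:J(x,y)\le t\}\le Lt^{k/m}\text{ for all }t>0\}.$$

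Under (C), $F(G_L)\to1$ as $L\to\infty$. The next lemma splits an integral according to the size of a Jacobian. This device is familiar from the study of convolutions of curved measures; compare Ricci and Stein (1989).

**Lemma 2.** *Under (C), for every Borel $g\ge0$ and $h>0$,*

$$\int_{G_L}\int g\Big(\frac{y-x}{h}\Big)F(dy)F(dx)\le C_Lh^k\|g\|_*.$$

Proof. Let $H$ be a Borel set. Separate the pairs with $J\le t$ from the others, and apply (6) to the latter. This gives

$$\int_{G_L}F(x+H)F(dx)\le Lt^{k/m}+C\lambda(H)/t.$$

Taking $t=\lambda(H)^{m/r}$, or letting $t\to0$ if $\lambda(H)=0$, we get the bound $C_L\lambda(H)^{k/r}$. Now take $H=h\{g>s\}$ and integrate over $s$. ∎

**Lemma 3.** *Condition (C) holds for each of the following:*

*(a) a hypersurface whose Gauss–Kronecker curvature is not identically zero;*

*(b) the surface $\{(z,z^2):|z|\le1\}\subset\mathbb C^2$;*

*(c) the surface $\phi(M)$, if $2k>r$, for almost every $\phi$ as in Theorem 2(b).*

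Proof. (a) Here $m=1$. By (5), $J(x,y)$ is comparable to the distance between the normal lines at $x$ and $y$, regarded as points of $RP^k$. By analyticity the Gauss map has nonzero Jacobian almost everywhere, so the image $\sigma'$ of $\sigma$ under this map has a density. By Lebesgue's differentiation theorem, the ball of radius $t$ about $\sigma'$-almost any point has $\sigma'$-measure $O(t^k)$.

(b) At the points with parameters $z,z'$ we have $J\asymp|z-z'|^2$. Hence $V_x(t)=O(t)$.

(c) Ignoring translations, write $\phi(x)=A_1x+\frac12A_2(x,x)$ with $A_2$ symmetric. Let $(A_1,A_2)$ be uniformly distributed on a ball about $(I,0)$. Take this ball so small that $\|D\phi-I\|\le1/2$ on a ball containing $M$. For fixed $x$, the change of variables $(A_1,A_2)\mapsto(D\phi(x),A_2)$ preserves Lebesgue measure.

Suppose first that $m=1$, and fix $x$. Up to a nonzero factor, the second fundamental form of $\phi(M)$ at $\phi(x)$ is that of $M$ plus $N_x^TD\phi(x)^{-1}A_2(U_x\,\cdot,U_x\,\cdot)$. Given $D\phi(x)$, the added form has a density on the space of symmetric forms. The sum is therefore almost surely nonsingular, and (a) applies.

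Now let $k>m\ge2$. Let $J_\phi(x,y)$ be the function $J$ of $\phi(M)$, evaluated at $(\phi(x),\phi(y))$. For $y\ne x$ put $e=(y-x)/\|y-x\|$. By (5),

$$J_\phi(x,y)\asymp[N_x^TD\phi(x)^{-1}D\phi(y)U_y]=\|y-x\|^m[W],$$

where

$$W=\frac{N_x^TU_y}{\|y-x\|}+N_x^TD\phi(x)^{-1}A_2(e,\cdot)U_y.$$

The first term is bounded, since $N_x^TU_y=N_x^T(\Pi_y-\Pi_x)U_y$. For fixed $D\phi(x)$, the second term is a surjective linear function of $A_2$, and all these functions lie in a compact family of surjections. So the $m\times k$ matrix $W$ is bounded and has a bounded density, uniformly in $x$ and $y$.

The number $[W]$ is the product of the distances from each row to the span of the preceding rows. Each such span has codimension at least $k-m+1$. Integrating row by row gives $E[W]^{-a}\le C$ for $0<a<k-m+1$. Since

$$k-m+1-k/m=(k-m)(m-1)/m>0,$$

we may take $a>k/m$. Markov's inequality and (4) then give

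$$E\,\sigma\{y:J_\phi(x,y)\le t\}\le C\int\min\{1,t^a\|y-x\|^{-ma}\}\,\sigma(dy)\le Ct^{k/m}.$$

By Fatou's lemma and Lemma 1(b), the limit $V^*$ for $\phi(M)$ is almost surely finite at $\phi(x)$. Fubini's theorem completes the proof. ∎

Let $B:R^k\times R^k\to R^k$ be symmetric and bilinear. Hopf (1940) proved that $k\le2$ if $\det B(v,\cdot)\ne0$ for all $v\ne0$. Harrison (2020) relates such nonsingular maps to surfaces whose tangent planes are pairwise transversal, and the complex parabola is one of his examples. Hopf's theorem is not enough for us, since a polynomial with zeros can have an integrable reciprocal.

Write $B_\nu$ for the symmetric matrix of the form $\langle\nu,B(\cdot,\cdot)\rangle$, and $\Omega$ for the unit sphere of $R^k$.

**Lemma 4.** *Let $k\ge2$, and suppose that $\int_\Omega|\det B(v,\cdot)|^{-1}dv<\infty$. Then $k=2$, and no $B_\nu$ is definite.*

Step 1 below is a real analogue of the symmetry of the analytic rank of Gowers and Wolf (2011). Integrals of negative powers of $|\det B_\nu|$ occur in restriction theory; see Mockenhaupt (1996). Step 4 is in the spirit of the use of inertia indices by Agrachev and Lerario (2012).

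Proof. *Step 1: passage to symmetric matrices.* Let $v,w,\nu$ be independent standard normal vectors, and put $\Psi(s)=E\exp\{is\langle\nu,B(v,w)\rangle\}$. Conditioning on $v$, or on $\nu$, gives

$$\Psi(s)=E\det\{I+s^2R(z)R(z)^T\}^{-1/2},$$

where $z$ is standard normal and $R(z)$ may be taken to be either $B(z,\cdot)$ or $B_z$. In polar coordinates,

$$(2\pi)^{k/2}s^k\Psi(s)=\int_0^\infty e^{-\rho^2/(2s^2)}g(\rho)\frac{d\rho}{\rho},\qquad g(\rho)=\int_\Omega\det\{\rho^{-2}I+R(\theta)R(\theta)^T\}^{-1/2}d\theta.$$

We have $g(\rho)\le C\rho^k$, and $g(\rho)$ increases to $\int_\Omega|\det R|^{-1}$. The left side, divided by $\log s$, therefore tends to this integral as $s\to\infty$. This holds for both choices of $R$, so

$$\int_\Omega|\det B_\nu|^{-1}d\nu=\int_\Omega|\det B(v,\cdot)|^{-1}dv<\infty.$$

*Step 2: the singular matrices.* For $d\ge1$ let $\Sigma_d=\{\nu\ne0:\dim\ker B_\nu=d\}$, a semialgebraic set. On bounded sets, $|\det B_\nu|\le C\operatorname{dist}(\nu,\Sigma_d)^d$. The function $\operatorname{dist}^{-d}$ is not locally integrable near a submanifold of codimension at most $d$. By Step 1, every nonempty $\Sigma_d$ thus satisfies

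$$\dim\Sigma_d\le k-d-1.\tag{7}$$

Hence the set $\{\det B_\nu=0\}$ has codimension at least two, and its complement is connected and dense. The inertia of $B_\nu$ is constant on the complement, and $B_{-\nu}=-B_\nu$. It follows that $k=2l$ and that every nonsingular $B_\nu$ has exactly $l$ negative eigenvalues. In particular no $B_\nu$ is definite. By density, every $B_\nu$ has at most $l$ negative eigenvalues. It remains to exclude $l\ge2$.

*Step 3: a subspace without zeros.* Put $q(v)=B(v,v)$. Suppose that the cone $\{v\ne0:q(v)=0\}$ is nonempty, of dimension $e$. At a point $v$ of an $e$-dimensional stratum, $B(v,\cdot)$ annihilates the tangent space. So the space $\{\nu:B_\nu v=0\}$, which is the orthogonal complement of the range of $B(v,\cdot)$, has dimension at least $e$. Therefore the set

$$\{(\nu,v):\ \nu\ne0,\ v\ne0,\ B_\nu v=0\}$$

has dimension at least $2e$. By (7) its dimension is at most $k-1$, and so $e\le l-1$. Whether or not the cone is empty, a generic subspace $\mathcal L$ of dimension $l+1$ contains no nonzero solution of $q(v)=0$. Fix such an $\mathcal L$.

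*Step 4: a parity argument.* Let $\mathcal M=(R^k\setminus\{0\})\times RP^{k-1}$. Let $O$ be the open set of those $\nu$ for which $B_\nu$ has exactly $l$ negative eigenvalues. For $\nu\in O$, the span $V_-(\nu)$ of the corresponding eigenvectors depends smoothly on $\nu$. Hence

$$\mathcal C=\{(\nu,[v]):\ \nu\in O,\ v\in V_-(\nu)\}$$

is a submanifold of $\mathcal M$ of codimension $l$. On its closure $\overline{\mathcal C}$ in $\mathcal M$ we have $\langle\nu,q(v)\rangle\le0$.

If $(\nu,[v])\in\overline{\mathcal C}\setminus\mathcal C$, then $B_\nu$ has at most $l-1$ negative eigenvalues, and $\nu\in\Sigma_d$ for some $d\ge1$. Moreover $v$ lies in the span of the eigenvectors with nonpositive eigenvalues, which has dimension at most $l-1+d$. By (7), $\overline{\mathcal C}\setminus\mathcal C$ is contained in a semialgebraic set $\mathcal C'$ of dimension at most

$$(k-d-1)+(l-2+d)=k+l-3.$$

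That is, $\mathcal C'$ has codimension at least $l+2$ in $\mathcal M$.

Suppose $l\ge2$. Then $l+1<k$, so the cone $q(\mathcal L)$ is a null set. Choose $\nu_0$ with $-\nu_0\notin q(\mathcal L)$. Let $P\mathcal L$ be the projective space of $\mathcal L$, and define $\Xi:[0,1]\times P\mathcal L\to\mathcal M$ by

$$\Xi(s,[v])=\big((1-s)q(v)/\|v\|^2+s\nu_0,\ [v]\big).$$

The first coordinate never vanishes. The map $\Xi(0,\cdot)$ avoids $\overline{\mathcal C}$, because $\langle q(v),q(v)\rangle>0$.

The group $GL_k\times GL_k$ acts transitively on $\mathcal M$. By the parametric transversality theorem, for almost every $g=(g_1,g_2)$ the map $g\Xi$ and its restriction to the boundary are transversal to $\mathcal C$ and to the strata of $\mathcal C'$. The domain has dimension $l+1$, so $g\Xi$ then avoids $\mathcal C'$. Choose such a $g$ with $g_1\nu_0\in O$, and so close to the identity that $g\Xi(0,\cdot)$ still avoids $\overline{\mathcal C}$.

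Now $(g\Xi)^{-1}(\mathcal C)=(g\Xi)^{-1}(\overline{\mathcal C})$ is a compact one-dimensional manifold. Its boundary is

$$\{1\}\times\{[v]\in P\mathcal L:\ g_2v\in V_-(g_1\nu_0)\}.$$

This is a projective space, and it is nonempty because $(l+1)+l>k$. By transversality it is finite, so it is a single point. But a compact one-dimensional manifold has an even number of boundary points. This contradiction proves the lemma. ∎

The last lemma produces the kernels of Theorems 2(c) and 3. Let $\mathcal K$ be the set of functions $e^{-\|u\|^2}+g(u)$, where $g\ge0$ is even, continuous, integrable and vanishes at infinity. It is complete under the metric given by $\|\cdot\|_1+\|\cdot\|_\infty$. Its members are kernels up to a normalization, which does not affect (1).

Call a member of $\mathcal K$ *simple* if $g$ has compact support. The simple members are dense. By (4), each simple $K'$ has a constant $C'$ such that

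$$\int K'\Big(\frac{y-x}{h}\Big)F(dy)\le C'h^k\qquad(x\in R^r,\ h>0).\tag{8}$$

Call a property of positive Borel functions *robust* if, whenever $K$ has it and $K_i\to K$ pointwise, $K_i$ has it for all large $i$.

**Lemma 5.** *Let $\mathcal P_1,\mathcal P_2,\dots$ be robust properties. Suppose that for each $j$, each simple $K'$ and each $\eta>0$, there are an $h>0$ and a compact set $H=-H$ with $\lambda(H)<h^r$ such that $K'+\eta I_{H/h}$ has $\mathcal P_j$. Then some $K\in\mathcal K$ has all the properties $\mathcal P_j$.*

Proof. The members of $\mathcal K$ having $\mathcal P_j$ form an open set. The functions

$$K'(u)+\eta\max\{0,\,1-i\operatorname{dist}(u,H/h)\}$$

belong to $\mathcal K$ and converge pointwise to $K'+\eta I_{H/h}$ as $i\to\infty$. For large $i$ they lie within $2\eta$ of $K'$. So the open set is dense, and Baire's theorem applies. ∎

For fixed $n$, pointwise convergence of positive kernels implies pointwise convergence of the weights in (1). By bounded convergence and Fatou's lemma, a strict lower bound on $ED(Q_n)$, on $E\int Q_n\,dF$ or on $P\{D(Q_n)>\varepsilon\}$ is therefore robust when $Y$ is bounded. So is the statement that such a bound holds for some $n\ge j$, or for some $Y$ in a given class.

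## 3. PROOFS OF THE THEOREMS

**Proof of Theorem 1.** By rescaling we may assume that $|Y|\le1$, $\rho_0=1$ and $h\le1$. For $b\ge1$ write $K=K_0+K_1$, where $K_0=\min(K,b)I_{S_{0,b}}$. By dominated convergence, $\|K_1\|_*\to0$ as $b\to\infty$. Put

$$\Gamma_n=h^{-k}\int|F_n(S_{x,h})-F(S_{x,h})|F(dx),$$

$$\Delta_n=\frac1{nh^k}\int\Big|\sum_{i=1}^nK_0\Big(\frac{X_i-x}{h}\Big)(Y_i-Q(x))\Big|F(dx),$$

$$Z(y)=\int_{G_L}K_1\Big(\frac{y-x}{h}\Big)F(dx).$$

Let $M_n=\{x\in M:F_n(S_{x,h})\ge\beta_1h^k/2\}$. By (4), $F(M\setminus M_n)\le2\Gamma_n/\beta_1$. On $M_n$ the denominator in (1) is at least $\alpha\beta_1nh^k/2$. Since $|Q_n-Q|\le2$, we obtain

$$D(Q_n)\le2F(M\setminus G_L)+\frac{4\Gamma_n}{\beta_1}+\frac{2\Delta_n}{\alpha\beta_1}+\frac{4}{\alpha\beta_1nh^k}\sum_{i=1}^nZ(X_i).\tag{9}$$

We treat $\Gamma_n$ and $\Delta_n$ by the usual bounded-difference method; see Györfi et al. (2002), Chapter 23. A variance bound and (4) give $E\Gamma_n\le C(nh^k)^{-1/2}$ and

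$$E\Delta_n\le C_b(nh^k)^{-1/2}+bh^{-k}\int\int_{S_{x,bh}}|Q(y)-Q(x)|F(dy)F(dx).$$

The last term tends to zero by (4), the Lebesgue–Besicovitch differentiation theorem and bounded convergence. Also by (4), changing one observation changes $\Gamma_n$ or $\Delta_n$ by at most $C_b/n$. The inequality of McDiarmid (1989) then shows that, for fixed $b$ and $\varepsilon'>0$,

$$P\{\Gamma_n+\Delta_n\ge\varepsilon'\}\le e^{-cn}\quad\text{for large }n.\tag{10}$$

By Lemma 2,

$$EZ(X)\le C_Lh^k\|K_1\|_*.\tag{11}$$

Take expectations in (9), and let $n\to\infty$, then $b\to\infty$, then $L\to\infty$. This proves (a).

Now let $K\le\kappa$, so that $0\le Z\le\kappa$. Choose $L$ with $2F(M\setminus G_L)\le\varepsilon/4$, and put $\varepsilon_1=\alpha\beta_1\varepsilon/16$. Then choose $b$ so that $C_L\|K_1\|_*\le\varepsilon_1/(2e^2)$. Since $h^k\log(1/h)\to0$, the bound (10) is smaller than the bounds to be proved. By (9), it suffices to estimate $P\{\sum Z(X_i)\ge\varepsilon_1nh^k\}$.

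For i.i.d. variables $\xi_i\in[0,z]$, Chernoff's bound gives

$$P\Big\{\sum_{i=1}^n\xi_i\ge s\Big\}\le(en\,E\xi_1/s)^{s/z}.\tag{12}$$

With (11) this yields the bound $\exp(-\varepsilon_1nh^k/\kappa)$, and (b) follows.

For (c), write $Z=Z'+Z''$, where $Z'(y)$ is the part of the integral over $\{x:J(x,y)\le h^{m/2}\}$. Lemma 1(c) and the symmetry of $J$ give $Z'\le Ch^{\gamma m/2}$. From (6),

$$EZ''(X)\le Ch^{-m/2}\int K(u/h)\,du=Ch^{k+m/2}.$$

Apply (12) to each part with $s=\varepsilon_1nh^k/2$, using (11) for $Z'$. The two bounds are

$$\exp(-cnh^kh^{-\gamma m/2})\qquad\text{and}\qquad(Ch^{m/2})^{s/\kappa}.$$

Both are at most $\exp\{-cnh^k\log(1/h)\}$ for large $n$. ∎

**Proof of Theorem 2.** Part (b) follows from Lemma 3(c) and Theorem 1. We prove (c) next, and then (a).

*Proof of (c).* Sufficiency is contained in Theorem 1. Suppose that $2k\le r$ and (C) fails, and fix $F$ and $h_n$. We shall always have $0\le Y\le1$, so it is enough to arrange that $ED(Q_n)\not\to0$.

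*Case 1: $J\equiv0$.* By Sard's theorem, the compact symmetric set $H=M-M$ is a null set. Take $T$ with $F(T)=1/2$, and let $Y=I_T(X)$. With the kernel $K'+\eta I_{H/h}$, for every $x\in M$,

$$|Q_n(x)-F_n(T)|\le\frac1{\eta n}\sum_{i=1}^nK'\Big(\frac{X_i-x}{h}\Big).$$

Since $\int|F_n(T)-I_T|\,dF=1/2$, (8) gives $ED(Q_n)\ge1/2-C'h^k/\eta$. Apply Lemma 5 with $\mathcal P_j$ the property that $ED(Q_n)>1/4$ for some $n\ge j$.

*Case 2: $J\not\equiv0$.* Then $k=m$, $r=2k$, and $J>0$ almost everywhere. By Lemma 1(b), $p=F\{V^*=\infty\}$ is positive. For a given kernel define the probability measures

$$\mu_n(T)=E\int\sum_{i=1}^nW_{ni}(x)I_T(X_i)\,F(dx).$$

They are absolutely continuous with respect to $F$. Put $N_1=2^{r+1}N_0$, where $N_0\ge1$ is from Lemma 1. Let $\mathcal P_j$ be the property that, for some $n\ge j$ and some Borel set $T$,

$$F(T)<1/j\qquad\text{and}\qquad\mu_n(T)>p/(2000N_1).\tag{13}$$

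If a kernel has every $\mathcal P_j$, the measures $\mu_n$ are not uniformly absolutely continuous with respect to $F$. By the Vitali–Hahn–Saks theorem, there is then a fixed Borel set $T$ for which $\mu_n(T)$ does not converge. With $Y=I_T(X)$ we have $ED(Q_n)\ge|\mu_n(T)-F(T)|$, which proves the claim.

It remains to verify the hypothesis of Lemma 5. Fix $j$, $K'$ and $\eta$, and put $\tau=1/(5j)$. Choose $A>2\sigma(M)$ with $\eta\tau A(\inf f)/2\ge C'$. Let $t=h^k/A^2$.

For large $n$, the set of $x$ with $V_x(t)\ge A^3t=Ah^k$ has $F$-measure greater than $p/2$. For each such $x$, intersect $\{y:J(x,y)\le t\}$ with the smallest closed ball about $x$ for which the intersection has $\sigma$-measure $Ah^k$. This is possible because spheres about $x$ are $\sigma$-null, by analyticity. These intersections are the sections of a Borel subset of $M\times M$. By inner regularity it has a compact subset $R$ whose sections have $\sigma$-measure at least $Ah^k/2$ for all $x$ in a set $G$ with $F(G)\ge p/3$.

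Put $H_0=\Phi(R)\cup(-\Phi(R))$ and $a(x)=F(x+H_0)$. The area formula and the choice of $A$ give

$$\lambda(H_0)\le2\sigma(M)Ah^kt<h^r,\qquad\eta\tau a(x)\ge C'h^k\quad(x\in G).\tag{14}$$

We now thin $H_0$ so that a fixed share of the weight falls on a small set. Cut $M$ into compact cells of $F$-measure at most $\zeta$ by a grid of closed cubes with $F$-null faces. Retain each cell independently with probability $\tau$, and let $T$ be the union of the retained cells. Put

$$H=H_0\cap\{(T-M)\cup(M-T)\}.$$

This set is compact and symmetric, and $\lambda(H)<h^r$. We claim that, for almost every $x\in G$, each of the inequalities

$$F(T)\le4\tau,\qquad F((x+H)\cap T)\ge\tau a(x)/2,\qquad F(x+H)\le4N_1\tau a(x)\tag{15}$$

holds with probability at least $3/4$ when $\zeta$ is small.

The first follows from Markov's inequality. For the second, note that $(x+H)\cap T=(x+H_0)\cap T$. The $F$-measure of this set has mean $\tau a(x)$ and variance at most $\tau\zeta a(x)$, so Chebyshev's inequality applies.

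For the third, a point $u$ can belong to $H$ only if some pair in $\Phi^{-1}(u)$ has a coordinate in $T$. For almost every $u$ there are at most $N_0$ such pairs, and each point lies in at most $2^r$ cells. Thus $P\{u\in H\}\le N_1\tau$ outside a null set of $u$. By (6) and the fact that $J>0$ almost everywhere, $y-x$ avoids this null set for $F\times F$-almost all $(x,y)$. Hence $EF(x+H)\le N_1\tau a(x)$ for almost every $x$, and Markov's inequality finishes the claim.

By Fubini's theorem, we can fix a realization of $T$ for which all of (15) holds on a set $G'\subset G$ with $F(G')\ge p/12$.

Use the kernel $K'+\eta I_{H/h}$, and let $x\in G'$. By (8), (14) and (15), the denominator in (1) has mean at most $5\eta N_1n\tau a(x)$. It is at most twice this number with probability at least $1/2$.

The number of $X_i$ in $(x+H)\cap T$ is binomial with mean at least $n\tau a(x)/2$. By (14) and (iv) this tends to infinity, uniformly in $x$. So for large $n$ the number is at least $n\tau a(x)/4$ with probability at least $3/4$.

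Thus $\sum_iW_{ni}(x)I_T(X_i)\ge1/(40N_1)$ with probability at least $1/4$. It follows that

$$\mu_n(T)\ge\frac p{12}\cdot\frac14\cdot\frac1{40N_1}=\frac{p}{1920N_1}.$$

Since $F(T)\le4\tau<1/j$, this gives (13), and (c) is proved.

*Proof of (a).* In each of the cases (3), Lemma 3 gives a surface satisfying (C), which is admissible by Theorem 1. On this surface choose an interior point $y_0$ and a point $x_1$ with $J(x_1,y_0)>0$. A small closed coordinate disc about $y_0$ still satisfies (C). It also satisfies (C′). Indeed, for $y$ in the disc we have $J(x_1,y)>0$, so the analytic function $J^2(\cdot,y)$ cannot vanish throughout the disc.

Conversely, if $2k<r$, then (C) fails for every $k$-surface, and by (c) none is admissible.

Let $2k=r$, and let $x$ be an interior point of $M$. Near $x$, write $M$ over its tangent space as the graph of $\frac12B(v,v)+O(\|v\|^3)$, where $B$ is the second fundamental form. By (5), at the point $y$ with coordinate $v$,

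$$J(x,y)\le C\{|\det B(v,\cdot)|+\|v\|^{k+1}\}.$$

Fix $\rho>0$ and put $v=t^{1/k}w$, where $\|w\|\le\rho$ and $|\det B(w,\cdot)|\le1$. For small $t$ we get $J(x,y)\le2Ct$. Letting $t\to0$ and then $\rho\to\infty$ gives

$$V^*(x)\ge c\operatorname{vol}\{w\in R^k:|\det B(w,\cdot)|\le1\}=\frac ck\int_\Omega|\det B(w,\cdot)|^{-1}dw.\tag{16}$$

If $k\ge3$, the right side is infinite by Lemma 4. Thus (C) fails, and by (c) no $k$-surface in $R^{2k}$ is admissible. ∎

The examples stated after Theorem 2 now follow. A plane curve other than a segment is covered by Lemma 3(a), while a segment, or a curve in $R^3$, has $J\equiv0$. The complex parabola is covered by Lemma 3(b). Finally, let $M\subset R^4$ be a 2-surface without boundary. At a point of $M$ farthest from the origin some $B_\nu$ is definite, and the same is true at all nearby points. By Lemma 4 and (16), $V^*=\infty$ on an open subset of $M$, so $M$ is not admissible.

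**Proof of Theorem 3.** Choose distinct points $x_0,y_0\in M$, and put

$$\rho=\|x_0-y_0\|/4,\qquad T=M\cap S_{x_0,\rho},\qquad\varepsilon=F(T)/2,\qquad Y=I_T(X).$$

Let $\mathcal P_j$ be the property that the asserted inequality holds for some $n\ge j$. We verify the hypothesis of Lemma 5.

Fix $K'$ and $\eta$. Put $\delta=h^{r+1}$ and

$$H=(S_{y_0,\delta}-T)\cup(T-S_{y_0,\delta}).$$

The set $T$ can be covered by $C\delta^{-k}$ balls of radius $\delta$. Hence $\lambda(H)\le C\delta^m<h^r$ for large $n$. Once $\delta<\rho$, every $u\in H$ has $\|u\|>2\rho$. So for $x\in T$, the set $x+H$ contains $S_{y_0,\delta}$ and is disjoint from $T$.

Let $\ell=\lceil8C'nh^k/(\eta F(T))\rceil$, which is less than $n$ for large $n$. Consider the event that $X_1,\dots,X_\ell\in S_{y_0,\delta}$ and

$$\sum_{i>\ell}\int K'\Big(\frac{X_i-x}{h}\Big)F(dx)\le2C'nh^k.$$

By independence, (4), (8) and Markov's inequality, its probability is at least

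$$\tfrac12\big(\beta_1h^{k(r+1)}\big)^\ell\ge\exp\{-Cnh^k\log(1/h)\}.\tag{17}$$

On this event, with the kernel $K'+\eta I_{H/h}$,

$$Q_n(x)\le\frac1{\eta\ell}\sum_{i>\ell}K'\Big(\frac{X_i-x}{h}\Big)\qquad(x\in T).$$

Therefore $\int_TQ_n\,dF\le F(T)/4$, and $D(Q_n)\ge3F(T)/4>\varepsilon$. For large $n$, $\omega_n$ exceeds the constant $C$ in (17), so this kernel has $\mathcal P_j$. Lemma 5 completes the proof. ∎
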